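# A Dimension-Free Minimax Theorem for Soft Clustering with Bregman Divergences

Claude

*Autonomous unpublished manuscript*

**Abstract**

The best representative of a cluster is its mean under every Bregman divergence, but the best clustering depends on the divergence. We ask when one clustering can serve a whole family of divergences. Let $\Phi$ be a convex family of convex functions. Suppose that for each $\phi\in\Phi$ a given finite data set, and also the set of representatives of each of its soft clusterings, can be partitioned into $k$ clusters with a loss of at most $\varepsilon$ in Bregman information. We prove that for every $0<\eta\le1$ there exists a single soft clustering with $O(k^{1+\eta}\log 2k)$ clusters that loses $O(\varepsilon/\eta^2)$ for all $\phi\in\Phi$. The constants do not depend on the dimension, the data or the family. The hypothesis on representatives cannot be dropped in general. It can be dropped, with a different constant, under a relaxed triangle inequality. In $\mathbb R^d$, hard clusterings achieve the same loss with $d+2$ times as many clusters. A factor of order $d$ is necessary for $d$ up to order $k$, if the convex functions may be discontinuous on the boundary of their domain. The main tool is a factorization theorem for cascades of channels of bounded leakage, with no dependence on the alphabet sizes.

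## 1 Introduction

Clustering replaces a data set by a few representatives, and its quality is measured by a distortion function. Banerjee, Merugu, Dhillon and Ghosh [BMDG03] showed that for any Bregman divergence the resulting objective is a loss in *Bregman information*. They also showed that the optimal representative of a cluster is its mean, whichever divergence is used. The assignment of points to clusters does depend on the divergence, so the user must still choose one. Often the right choice is unknown, or the same summary must serve many users with different losses.

In this article we determine, approximately, when the assignment too can be made independent of the divergence. We call a clustering *oblivious* for a family of divergences if it has small loss for all of them. The loss is linear in the convex function that generates the divergence. Hence an oblivious clustering can exist only if every mixture of the divergences has a good clustering of its own. The question is whether a converse holds.

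The classical minimax theorem gives a *random* partition into $k$ clusters whose expected loss is small for every divergence. This is not a small clustering, because each outcome of the lottery has its own $k$ representatives. Fixing a few outcomes need not help, since the divergence can be chosen to be bad on exactly those. In fact the plain converse is false (Proposition 1).

Our main result is that the converse holds when its hypothesis is hereditary. Suppose every mixture has a $k$-clustering of loss at most $\varepsilon$ on the finite data set and on every set of representatives derived from it. Then one soft clustering with $O(k^{1+\eta}\log 2k)$ clusters has loss $O(\varepsilon/\eta^2)$ for the entire family (Theorem 2). In the language of rate-distortion theory, ignorance of the divergence costs a constant factor in distortion and, up to lower-order terms, a factor $1+\eta$ in rate. The family may be infinite, no smoothness or boundedness is assumed, and the dimension plays no role. If the divergences share a relaxed triangle inequality, as all Mahalanobis distances do, the hypothesis is needed only on the data set itself, at the price of a different constant (Theorem 3).

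Soft assignments never reduce the loss for a single divergence, but they matter here. A hard clustering in $\mathbb R^d$ achieves the same guarantee with $d+2$ times as many clusters. For $d$ up to order $k$ we show that a factor of order $d$ is unavoidable, using convex functions that are discontinuous on the boundary (Theorems 4 and 5).

The upper bounds come from a fact about channels. A channel that leaks a single bit may require as many intermediate symbols as it has inputs, up to a constant, even to reproduce a constant fraction of it. We show that a cascade of $O(\eta^{-2})$ channels, each of maximal leakage at most $\log k$, always contains as a constant fraction a channel that passes through $O(k^{1+\eta}\log 2k)$ symbols (Theorem 1). All our upper bounds are existence theorems, and their absolute constants are large.

Section 2 collects the properties of the loss that we need, and section 3 formulates the problem. Section 4 proves the factorization theorem. We apply it to soft clustering in section 5 and to hard clustering in section 6. Section 7 discusses related work, and section 8 lists open questions.

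We use the following notation. Vectors are bold and weighted sets are calligraphic. Logarithms are natural unless marked otherwise, and $y_+=\max(y,0)$. For a nonnegative vector $w$, $|w|$ is the sum of its entries. A *channel* is a row-stochastic matrix $W(y|x)$ between finite sets. The product $WV$ is the channel $W$ followed by $V$. Inequalities between matrices are entrywise.

## 2 Preliminaries

Let $S\subseteq\mathbb R^d$ be convex. A **generator** is any convex function $\phi:S\to\mathbb R$. Where $\phi$ is differentiable, its Bregman divergence is
$$D_\phi(\mathbf x,\mathbf y)=\phi(\mathbf x)-\phi(\mathbf y)-\langle \mathbf x-\mathbf y,\nabla\phi(\mathbf y)\rangle .$$
A **weighted set** $\mathcal X$ consists of points $\mathbf x_1,\dots,\mathbf x_n\in S$, not necessarily distinct, with positive weights $\nu_i$ summing to one. Its Bregman information is $I_\phi(\mathcal X)=\sum_i\nu_i\phi(\mathbf x_i)-\phi(\sum_i\nu_i\mathbf x_i)$. This form agrees with that of [BMDG03] and needs no differentiability.

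**Definition 1** *A **soft clustering** of $\mathcal X$ is a channel $W(h|i)$ from the points to a finite set of clusters. It is **hard** if all its entries are $0$ or $1$. Cluster $h$ has weight and representative*
$$\pi_h=\sum_i\nu_iW(h|i),\qquad \boldsymbol\mu_h=\frac1{\pi_h}\sum_i\nu_iW(h|i)\,\mathbf x_i .$$
*Clusters of weight zero are discarded. The representatives form a weighted set $\mathcal M_W$, and the **loss** of $W$ is*
$$L_\phi(\mathcal X,W)=I_\phi(\mathcal X)-I_\phi(\mathcal M_W)=\sum_i\nu_i\phi(\mathbf x_i)-\sum_h\pi_h\phi(\boldsymbol\mu_h).\tag{1}$$

Thus we judge soft clusterings by the same objective as hard ones, rather than by a mixture likelihood. We write $\mathrm{OPT}_k(\mathcal X,\phi)$ for the least loss of a hard clustering with at most $k$ clusters.

For a nonnegative vector $w$, put
$$J_\phi(w)=\sum_iw_i\phi(\mathbf x_i)-|w|\,\phi\Big(\frac1{|w|}\sum_iw_i\mathbf x_i\Big),\qquad J_\phi(0)=0 .$$
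This function is positively homogeneous. By convexity of $\phi$ it is nonnegative and satisfies $J_\phi(w+w')\ge J_\phi(w)+J_\phi(w')$. It is therefore concave and nondecreasing. The loss (1) is the sum over $h$ of $J_\phi$ at the vectors $[\nu_iW(h|i)]_{i=1}^n$.

**Lemma 1** *The loss is nonnegative and linear in $\phi$. Moreover:*

*(a) $L_\phi(\mathcal X,WV)=L_\phi(\mathcal X,W)+L_\phi(\mathcal M_W,V)$.*

*(b) If $V$ and $W$ are channels with $V\le cW$, then $L_\phi(\mathcal X,V)\le c\,L_\phi(\mathcal X,W)$.*

*(c) Every soft clustering with at most $k$ clusters has loss at least $\mathrm{OPT}_k(\mathcal X,\phi)$.*

*(d) If $\phi$ is differentiable at the points $\mathbf s_h$, then $L_\phi(\mathcal X,W)\le\sum_{i,h}\nu_iW(h|i)D_\phi(\mathbf x_i,\mathbf s_h)$, with equality when $\mathbf s_h=\boldsymbol\mu_h$.*

**Proof:** The clustering $V$ of $\mathcal M_W$ has the same weights and representatives as the clustering $WV$ of $\mathcal X$, so (1) telescopes to give (a). Part (b) holds because $J_\phi$ is homogeneous and nondecreasing. For (c), the loss is concave in $W$, and every channel is a mixture of hard ones with the same outputs. In (d), the right side minus the left side equals $\sum_h\pi_hD_\phi(\boldsymbol\mu_h,\mathbf s_h)$, as in [BMDG03, Theorem 1]. ∎

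**Example 1:** The generators $\mathbf x^TA\mathbf x$, with $A$ ranging over a convex set of positive semidefinite matrices, describe `kmeans` when the metric is only partly known. ■

**Example 2:** Let $\mathbf x$ be a posterior distribution over finitely many states, and let action $a$ have payoff vector $\mathbf u_a$. Then $\phi(\mathbf x)=\sup_a\langle\mathbf u_a,\mathbf x\rangle$ is a generator whenever it is finite. The loss is the expected payoff given up by a decision maker who sees only the cluster (compare [RW11]). A family of generators describes a population of decision makers who all receive the same message. ■

## 3 Oblivious Bregman Clustering

In this section we pose the problem and find the benchmark against which an oblivious clustering can be measured.

### 3.1 Problem Formulation

For a family $\Phi$ of generators, the **oblivious loss** with $K$ clusters is
$$\mathrm{OBL}_K(\mathcal X,\Phi)=\inf_W\ \sup_{\phi\in\Phi}L_\phi(\mathcal X,W),$$
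where $W$ ranges over soft clusterings with at most $K$ clusters. By linearity, this quantity is unchanged when $\Phi$ is replaced by its convex hull. Any benchmark must therefore take the mixtures into account.

**Example 3:** On $[0,1]$, each generator $|x-t|$ has a $2$-clustering of zero loss on every weighted set. Their average over $t\in[0,1]$ is $x^2-x+\frac12$, which is strictly convex. So no clustering with fewer clusters than distinct points has zero loss for all of them. ■

From now on $\Phi$ is convex. By Lemma 1(c), $\mathrm{OBL}_K(\mathcal X,\Phi)\ge\sup_{\phi\in\Phi}\mathrm{OPT}_K(\mathcal X,\phi)$.

### 3.2 Hereditary Loss

The last inequality cannot be reversed, even if we allow many more clusters and a large factor in the loss.

**Proposition 1** *For all integers $K\ge1$ and $s\ge2$, there are a weighted set $\mathcal X$ and a convex family $\Phi$ of continuous generators such that*
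$$\sup_{\phi\in\Phi}\mathrm{OPT}_2(\mathcal X,\phi)\le K2^{1-s}\qquad\text{and}\qquad\mathrm{OBL}_K(\mathcal X,\Phi)\ge\tfrac12 .$$

**Proof:** Let $S$ be the probability simplex on $n=2Ks$ coordinates, and let $\mathcal X$ be its vertices with equal weights. For $\Lambda>0$ and a collection $\mathcal A$ of at most $K$ coordinate sets, each of size at least $s$, define
$$\phi(\mathbf p)=-\min\Big\{1,\ \Lambda\sum_{A\in\mathcal A}\min_{i\in A}p_i\Big\}.$$
This function is convex, takes values in $[-1,0]$, and vanishes on $\mathcal X$. Let $\Phi$ be the convex hull of all such functions.

Split $\mathcal X$ into two clusters by independent fair coins. The loss for $\phi$ is at most $1$, and it is zero unless some $A\in\mathcal A$ falls within one cluster. So the expected loss is at most $K2^{1-s}$. By linearity this holds throughout $\Phi$, which gives the first bound.

Now take any soft clustering with at most $K$ clusters. Those supported on fewer than $s$ points have total weight at most $Ks/n=\frac12$. Let $\mathcal A$ consist of the supports of the others. For large $\Lambda$, $\phi$ equals $-1$ at each of their representatives, so the loss is at least $\frac12$. ∎

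The remedy is to require that sets of representatives can be clustered as well as the data can.

**Definition 2** *The **hereditary loss** of $\mathcal X$ for a convex family $\Phi$ is*
$$\mathrm{HER}_k(\mathcal X,\Phi)=\sup_{\phi\in\Phi}\ \sup_W\ \mathrm{OPT}_k(\mathcal M_W,\phi),$$
*where $W$ ranges over all soft clusterings of $\mathcal X$, with any number of clusters.*

In this definition each partition is chosen with full knowledge of $\phi$. Any bound on $\mathrm{OPT}_k$ that holds for all $\phi\in\Phi$ and all weighted sets in $S$ also bounds $\mathrm{HER}_k$.

**Example 4:** Suppose that each $\phi\in\Phi$ has affine minorants $\ell_1,\dots,\ell_k$, depending on $\phi$, with $\phi\le\max_h\ell_h+\varepsilon$ on $S$. In Example 2 this holds if each decision maker, including each mixture, has a menu of $k$ actions that is always $\varepsilon$-optimal. Assign each point of a weighted set to its largest $\ell_h$. Then $\phi(\boldsymbol\mu_h)\ge\ell_h(\boldsymbol\mu_h)$, which is at least the cluster average of $\phi$ minus $\varepsilon$. Hence $\mathrm{HER}_k(\mathcal X,\Phi)\le\varepsilon$ for every $\mathcal X$. ■

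### 3.3 Random Partitions

A random partition can be viewed as a soft clustering with many clusters, in which the cluster reveals little about the point.

**Definition 3** *For real $k\ge1$, a channel $W$ is **$k$-bounded** if there is a probability vector $Q$ with $W(y|x)\le kQ(y)$ for all $x,y$.*

Equivalently, $\sum_y\max_xW(y|x)\le k$, which says that the maximal leakage of $W$ is at most $\log k$ [IWK20]. If $W$ is $k$-bounded, then so is $WV$ for every channel $V$.

**Proposition 2** *Let $\Phi$ be convex, and suppose $\mathrm{OPT}_k(\mathcal X,\phi)\le\varepsilon$ for all $\phi\in\Phi$. Then there is a $k$-bounded soft clustering $W$ with $L_\phi(\mathcal X,W)\le\varepsilon$ for all $\phi\in\Phi$.*

**Proof:** Let $f$ range over the finitely many maps $\{1,\dots,n\}\to\{1,\dots,k\}$. The vectors $[L_\phi(\mathcal X,f)]_f$ for $\phi\in\Phi$ form a convex set. It is disjoint from the open convex set of vectors whose coordinates all exceed $\varepsilon$. A separating functional must have nonnegative coefficients. Normalizing it gives a distribution $\rho$ with $\sum_f\rho(f)L_\phi(\mathcal X,f)\le\varepsilon$ for all $\phi\in\Phi$.

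Let $W$ draw $f\sim\rho$ and send $i$ to the cluster $(f,f(i))$. Its loss is $\sum_f\rho(f)L_\phi(\mathcal X,f)$, and it is $k$-bounded with $Q(f,h)=\rho(f)/k$. ∎

## 4 Factorization of Cascades

In this section we show that a sufficiently long cascade of $k$-bounded channels dominates a constant multiple of a channel with few intermediate symbols. The domination has to hold in every entry. Approximation in total variation would not be enough for Lemma 1(b), because we assume no modulus of continuity for the generators.

Fix $k\ge1$ and $0<\eta\le1$, and put
$$m=\lceil72/\eta\rceil,\qquad N=m^2+4,\qquad R=e^{24}k^{\eta/3},$$
$$K_0=\lceil512\,kR^3\rceil,\qquad K=\lceil16\log2k\rceil\,K_0 .\tag{2}$$
Then $N=O(\eta^{-2})$ and $K=O(k^{1+\eta}\log2k)$, with absolute constants. A matrix has **nonnegative rank** at most $K$ if it is a sum of $K$ terms $u(x)g(y)$ with $u,g\ge0$.

### 4.1 Choosing a Step of the Chain

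Let $T_0,T_1,\dots,T_{m^2+3}$ be a Markov chain with an arbitrary initial distribution and $k$-bounded transition channels. We write $P$ for all its marginal and conditional probabilities, and we ignore states of probability zero. For the states $t,t'$ at two consecutive times,
$$\mathbb E\,\frac{P(t'|t)}{P(t')}=\sum_{t'}\sum_tP(t|t')P(t'|t)\le\sum_{t'}kQ(t')\le k.\tag{3}$$
By Jensen's inequality and data processing, the mutual information satisfies $I(T_i;T_j)\le\log k$ whenever $i<j$.

For indices $0<i<j<m^2+2$, write
$$A=T_0,\quad B=T_i,\quad T=T_j,\quad T'=T_{j+1},\quad Z=T_{m^2+3},$$
and denote the values of these variables by $a,b,t,t',z$. Define the random ratios
$$r_0=\frac{P(t'|t)}{P(t')},\qquad r_1=\frac{P(b|t)}{P(b|t')},\qquad r_2=\frac{P(z|t')}{P(z|t)},\qquad r_3=\frac{P(a|b)}{P(a|t)} .$$
They are almost surely positive and finite.

**Lemma 2** *The indices $i,j$ can be chosen so that*
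$$\Pr[r_0>16k]\le\tfrac1{16}\qquad\text{and}\qquad\sum_{l=1}^3\Pr[r_l>R]\le\tfrac18 .$$

**Proof:** The first bound holds for every choice, by (3). For the second, let $\Delta_l=\mathbb E\log r_l$, so that
$$\Delta_1=I(B;T)-I(B;T'),\quad\Delta_2=I(T';Z)-I(T;Z),\quad\Delta_3=I(A;B)-I(A;T).$$
Choose $i$ uniformly from $\{1,1+m,\dots,1+(m-1)m\}$, and then $j$ uniformly from $\{i+1,\dots,i+m\}$. We bound the average of each $\Delta_l$.

- For fixed $i$, the sum of $\Delta_1$ over $j$ telescopes to at most $I(T_i;T_{i+1})$. So the average of $\Delta_1$ is at most $(\log k)/m$.
- The index $j$ is uniform on $\{2,\dots,m^2+1\}$, and the sum of $\Delta_2$ over this range telescopes to at most $I(T_{m^2+2};Z)$. So the average of $\Delta_2$ is at most $(\log k)/m^2$.
- Data processing gives $\Delta_3\le I(A;T_i)-I(A;T_{i+m})$, whose sum over $i$ is at most $I(A;T_1)$. So the average of $\Delta_3$ is at most $(\log k)/m$.

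Fix $i,j$ with $\Delta_1+\Delta_2+\Delta_3\le\frac3m\log k\le\frac\eta{24}\log k$.

The Markov property gives $\mathbb E[1/r_l]\le1$ for $l=1,2,3$. Indeed, the three expectations are at most
$$\sum P(t,t')P(b|t'),\qquad\sum P(t,t')P(z|t),\qquad\sum P(b,t)P(a|t),$$
and each of these sums equals $1$. Since $(\log r)_+\le\log r+1/r$,
$$\sum_{l=1}^3\mathbb E(\log r_l)_+\le\frac\eta{24}\log k+3=\frac{\log R}8 .$$
Markov's inequality completes the proof. ∎

### 4.2 Covering a Constant Fraction

**Lemma 3** *Let $W$ be a product of $N-1$ channels that are $k$-bounded, and let $p$ be any distribution on its inputs. There is a matrix $V$ of nonnegative rank at most $K_0$ such that $0\le V\le W$ and*
$$\sum_{a,z}p(a)V(z|a)\ge\tfrac14 .$$

**Proof:** Run the chain from $T_0\sim p$, and choose $i,j$ by Lemma 2. Given the pair $s=(t,t')$, the law of $(A,B,Z)$ is $P(a|b)P(b|t)P(z|t')$. We first sample such pairs so as to stay below twice the law of $(B,Z)$, apart from a small error. We then use the passage from $B$ to $A$ to remove the error.

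*Sampling.* For each $s$ of positive probability, define
$$\beta_s(b)=P(b|t)\,\mathbf 1[P(b|t)\le RP(b|t')]\,\mathbf 1[P(t'|t)\le16kP(t')],$$
$$\gamma_s(z)=P(z|t')\,\mathbf 1[P(z|t')\le RP(z|t)].$$
If $s$ has the law of $(T,T')$, then $\mathbb E_s[\beta_s(b)\gamma_s(z)]\le P(b,z)$. The truncations also give
$$\begin{aligned}\mathbb E_s\big[\beta_s(b)^2\gamma_s(z)^2\big]&\le16kR^2\sum_{t,t'}P(t)P(t')\,P(b|t)P(b|t')\,P(z|t')P(z|t)\\&=16kR^2\,P(b,z)^2 .\end{aligned}\tag{4}$$
The last equality holds because $B$ and $Z$ are independent given $T$, and also given $T'$.

Draw $s_1,\dots,s_{K_0}$ independently from this law. Write $s_h=(t_h,t_h')$, $\beta_h=\beta_{s_h}$ and $\gamma_h=\gamma_{s_h}$, and put
$$F(b,z)=\frac1{K_0}\sum_h\beta_h(b)\gamma_h(z).$$
By (4) and (2), $F(b,z)$ has variance at most $P(b,z)^2/(32R)$.

Call $(b,z)$ *overloaded* if $F(b,z)>2P(b,z)$. A pair with $P(b,z)=0$ has $F(b,z)=0$ and is never overloaded. For any other pair, let $Y=F(b,z)-\mathbb EF(b,z)$. If the pair is overloaded, then $Y>P(b,z)$, and so $F(b,z)\le2Y\le2Y^2/P(b,z)$. Define
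$$o_h(z)=\sum_{b:\,(b,z)\text{ overloaded}}\beta_h(b)\gamma_h(z).$$
Summing the preceding bound over all pairs gives
$$\mathbb E\,\frac1{K_0}\sum_h|o_h|\le\frac1{16R}.\tag{5}$$

*Removing the error.* Let
$$\alpha_h(a)=\sum_b\beta_h(b)P(a|b)\,\mathbf 1[P(a|b)\le RP(a|t_h)].$$
Then $\alpha_h(a)\le P(a|t_h)$. Define
$$u_h(a)=\alpha_h(a)\,\mathbf 1\big[\alpha_h(a)\ge\tfrac12P(a|t_h)\big],\qquad g_h(z)=\big(\gamma_h(z)-2R\,o_h(z)\big)_+ .$$
We claim that for all $a$ and $z$,
$$u_h(a)g_h(z)\le\sum_{b:\,(b,z)\text{ not overloaded}}P(a|b)\beta_h(b)\gamma_h(z).\tag{6}$$
This is clear if the left side is zero. Otherwise $2\alpha_h(a)\ge P(a|t_h)$, and so
$$u_h(a)g_h(z)\le\alpha_h(a)\gamma_h(z)-RP(a|t_h)\,o_h(z).$$
Expand $\alpha_h(a)\gamma_h(z)$ as a sum over $b$. Because of the indicator in $\alpha_h$, the overloaded terms contribute at most $RP(a|t_h)o_h(z)$. This proves (6). Averaging (6) over $h$ gives
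$$\frac1{K_0}\sum_hu_h(a)g_h(z)\le\sum_bP(a|b)\cdot2P(b,z)=2P(a,z)\qquad\text{for all }a,z.\tag{7}$$

*The remaining mass.* In both cases of the definition of $u_h$,
$$P(a|t_h)-u_h(a)\le2\big(P(a|t_h)-\alpha_h(a)\big).$$
Hence $1-|u_h|\le2(1-|\alpha_h|)$. Also $1-|g_h|\le1-|\gamma_h|+2R|o_h|$. From the definitions,
$$\mathbb E|\alpha_h|=\Pr[r_0\le16k,\ r_1\le R,\ r_3\le R],\qquad\mathbb E|\gamma_h|=\Pr[r_2\le R].$$
Since $|u_h|$ and $|g_h|$ lie in $[0,1]$, their product is at least $1-(1-|u_h|)-(1-|g_h|)$. Lemma 2 and (5) therefore give
$$\mathbb E\,\frac1{K_0}\sum_h|u_h||g_h|\ge1-2\Big(\frac1{16}+\frac18\Big)-\frac18=\frac12 .$$
Fix a sample for which this average is at least $\frac12$. Put
$$V(z|a)=\frac1{2K_0\,p(a)}\sum_hu_h(a)g_h(z),$$
with zero rows where $p(a)=0$. By (7), $V\le W$, and $V$ has the required mass. ∎

### 4.3 Factorization Theorem

Lemma 3 covers a constant fraction of an average row. One more channel allows us to cover a constant fraction of every row.

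**Theorem 1** *Let $k\ge1$ and $0<\eta\le1$, and let $N$ and $K$ be as in (2). Let $W$ be a product of at least $N$ channels that are $k$-bounded, on arbitrary finite alphabets. Then there are a channel $E$ with at most $K$ outputs and a channel $G$ such that*
$$EG\le32\,W.$$

**Proof:** Absorb any extra factors into the last one. Write $W=W_0W'$, where $W_0(a|x)\le kQ(a)$ and $W'$ is a product of $N-1$ channels that are $k$-bounded. Let $\ell=\lceil16\log2k\rceil$.

We construct $V_1,\dots,V_\ell\le W'$ in turn. Let $c_r(a)\in[0,1]$ denote the sum of row $a$ of $V_r$, and put
$$q_r(a)=Q(a)\exp\big(-c_1(a)-\dots-c_r(a)\big),\qquad q_0=Q .$$
Obtain $V_r$ from Lemma 3 with $p=q_{r-1}/|q_{r-1}|$. Since $e^{-c}\le1-c/2$ on $[0,1]$, we have $|q_r|\le\frac78|q_{r-1}|$. Hence $|q_\ell|\le e^{-\ell/8}$.

Let $\bar V=\frac1\ell\sum_rV_r$. The rows of $\bar V$ with sum below $\frac1{16}$ have total $Q$-measure at most
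$$e^{\ell/16}|q_\ell|\le e^{-\ell/16}\le\frac1{2k}.$$
Every row of $W_0$ therefore gives them probability at most $\frac12$. So every row of $V=W_0\bar V$ has sum at least $\frac1{32}$. Moreover $V\le W$, and $V$ has nonnegative rank at most $\ell K_0=K$.

Write $V(z|x)=\sum_hv_h(x)G(z|h)$ with at most $K$ terms, where $v_h\ge0$ and $G$ is a channel. Then $\sum_hv_h(x)\ge\frac1{32}$ for every $x$. Setting $E(h|x)=v_h(x)/\sum_{h'}v_{h'}(x)$ gives $EG\le32V\le32W$. ∎

### 4.4 Examples

The next two examples show that a cascade is needed, and that its length must grow as $\eta$ decreases. In both we suppose that $EG\le cW$. The term $E(h|x)G(z|h)$ is supported on a rectangle of inputs and outputs on which $W$ is positive. If the entries of $W$ on every such rectangle sum to at most $1$, then each term has total at most $c$. In that case $E$ has at least $n/c$ outputs, where $n$ is the number of inputs.

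**Example 5:** Let $W$ send $x\in\{1,\dots,n\}$ to $(f,f(x))$, where $f$ is a uniformly random map to $\{0,1\}$. This channel is $2$-bounded. On a positive rectangle with $u$ inputs, $f$ must be constant on those inputs, so the entries sum to at most $u2^{1-u}\le1$. Hence $E$ needs at least $n/c$ outputs. ■

**Example 6:** Take a projective plane of order $q$, with $v=q^2+q+1$ points and as many lines. The input is an $L$-tuple of points. The $j$th channel replaces the $j$th point by a random line through it. Each of these $L$ channels is $k$-bounded with $k=v^L/(q+1)$.

The nonzero entries of their product equal $(q+1)^{-L}$. Two points lie on only one common line, so in each coordinate a positive rectangle has at most $q+1$ point-line pairs. Its entries therefore sum to at most $1$. Hence $E$ needs at least $v^L/c=k(q+1)/c\ge k^{1+1/(2L)}/c$ outputs. So no fixed length of cascade allows the exponent in Theorem 1 to approach $1$. ■

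## 5 Oblivious Soft Clustering

We now combine Theorem 1 with Proposition 2.

### 5.1 The Minimax Theorem

Algorithm 1 clusters the data by a random partition, then clusters all the resulting representatives by another random partition, and so on. At the end it factors the cascade. We use it only as a construction and make no claim about its running time.

> **Algorithm 1** Oblivious Soft Clustering
>
> **Input:** Weighted set $\mathcal X$, convex family $\Phi$, integer $k$, parameter $\eta\in(0,1]$.
>
> **Output:** A soft clustering $E$ of $\mathcal X$ with at most $K$ clusters, where $K$ is given by (2).
>
> **Method:**
> 1. Set $\mathcal M^{(0)}\leftarrow\mathcal X$ and $\varepsilon\leftarrow\mathrm{HER}_k(\mathcal X,\Phi)$.
> 2. {The Cascade Step} For $j=1,\dots,N$, let $W_j$ be the soft clustering of $\mathcal M^{(j-1)}$ given by Proposition 2, and let $\mathcal M^{(j)}$ be its set of representatives.
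> 3. {The Factorization Step} Using Theorem 1, find $E$ and $G$ with $EG\le32\,W_1\cdots W_N$.
> 4. Return $E$.

**Theorem 2** *There is an absolute constant $C$ with the following property. Let $\mathcal X$ be a finite weighted set in a convex set $S\subseteq\mathbb R^d$, and let $\Phi$ be a convex family of generators on $S$. For every integer $k\ge1$ and every $0<\eta\le1$, there is a soft clustering $E$ with at most $Ck^{1+\eta}\log2k$ clusters such that*
$$L_\phi(\mathcal X,E)\le\frac C{\eta^2}\,\mathrm{HER}_k(\mathcal X,\Phi)\qquad\text{for all }\phi\in\Phi .$$

**Proof:** We may assume that $\varepsilon=\mathrm{HER}_k(\mathcal X,\Phi)$ is finite. In Algorithm 1, $\mathcal M^{(j-1)}$ is the set of representatives of the soft clustering $W_1\cdots W_{j-1}$ of $\mathcal X$. So $\mathrm{OPT}_k(\mathcal M^{(j-1)},\phi)\le\varepsilon$ for all $\phi\in\Phi$, and Proposition 2 applies at every stage. By Lemma 1(a) and (b), every $\phi\in\Phi$ satisfies
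$$\begin{aligned}L_\phi(\mathcal X,E)\le L_\phi(\mathcal X,EG)&\le32\,L_\phi(\mathcal X,W_1\cdots W_N)\\&=32\sum_{j=1}^NL_\phi(\mathcal M^{(j-1)},W_j)\le32N\varepsilon .\end{aligned}$$
The stated bounds follow from (2). ∎

For $k\ge3$, the choice $\eta=1/\log k$ gives $O(k\log k)$ clusters and a factor $O(\log^2k)$ in the loss.

When the oblivious loss is also made hereditary, the comparison holds in both directions.

**Corollary 1** *In the setting of Theorem 2, with $K$ as in (2),*
$$\mathrm{HER}_K(\mathcal X,\Phi)\ \le\ \sup_W\mathrm{OBL}_K(\mathcal M_W,\Phi)\ \le\ \frac C{\eta^2}\,\mathrm{HER}_k(\mathcal X,\Phi).$$

**Proof:** The first inequality follows from Lemma 1(c). Every set of representatives derived from $\mathcal M_W$ is also derived from $\mathcal X$, so $\mathrm{HER}_k(\mathcal M_W,\Phi)\le\mathrm{HER}_k(\mathcal X,\Phi)$. Running Algorithm 1 on $\mathcal M_W$ gives the second. ∎

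### 5.2 Divergences with a Relaxed Triangle Inequality

Suppose that $S$ is open, that every $\phi\in\Phi$ is differentiable, and that for some common $\kappa\ge1$,
$$D_\phi(\mathbf x,\mathbf z)\le\kappa\big(D_\phi(\mathbf y,\mathbf x)+D_\phi(\mathbf y,\mathbf z)\big)\qquad\text{for all }\mathbf x,\mathbf y,\mathbf z\in S.\tag{8}$$
This condition is preserved by mixtures. It holds with $\kappa=2$ in Example 1. It holds with $\kappa=2/\mu$ for $\mu$-similar divergences [ABS10], which lie between a Mahalanobis distance and $\mu$ times that distance. The Mahalanobis matrix may vary with $\phi$. Under (8), the data set alone provides the benchmark.

**Theorem 3** *Let $\Phi$ be a convex family satisfying the assumptions above, including (8). Let $\mathcal X$ be a finite weighted set, let $k\ge1$ be an integer, let $0<\eta\le1$, and let $N$ and $K$ be as in (2). There is a soft clustering $E$ with at most $K$ clusters such that*
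$$\sup_{\phi\in\Phi}L_\phi(\mathcal X,E)\le64\kappa^2(2\kappa)^{\lceil\log_2N\rceil}\ \sup_{\phi\in\Phi}\mathrm{OPT}_k(\mathcal X,\phi).$$
*For families of Mahalanobis distances, the factor is $O(\eta^{-4})$.*

**Proof:** Let $\varepsilon$ be the supremum on the right, which we may assume finite, and take $W$ from Proposition 2. Define a channel from the points to themselves by
$$V(i'|i)=\sum_hW(h|i)\,\frac{\nu_{i'}W(h|i')}{\pi_h}.$$
It is $k$-bounded, since it is $W$ followed by another channel. It is also reversible with respect to $\nu$.

Let $X_0,X_1,\dots$ be the points visited by the stationary chain. Fix $\phi\in\Phi$ and put $a_l=\mathbb E\,D_\phi(X_0,X_l)$. Let $M$ be the representative of the cluster used in the first step. Taking $\mathbf y=\mathbf z$ in (8) gives $D_\phi(\mathbf x,\mathbf z)\le\kappa D_\phi(\mathbf z,\mathbf x)$. Combining this with (8) for $\mathbf y=M$,
$$D_\phi(X_0,X_1)\le\kappa^2\big(D_\phi(X_0,M)+D_\phi(X_1,M)\big).$$
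By Lemma 1(d), both divergences on the right have expectation $L_\phi(\mathcal X,W)$. So $a_1\le2\kappa^2\varepsilon$.

Next, (8) with $\mathbf y=X_l$, together with stationarity and reversibility, gives $a_{2l}\le2\kappa a_l$. For $l=2^{\lceil\log_2N\rceil}$, Lemma 1(d) now yields
$$L_\phi(\mathcal X,V^l)\le a_l\le2\kappa^2(2\kappa)^{\lceil\log_2N\rceil}\varepsilon .$$
Theorem 1 provides $E$ and $G$ with $EG\le32V^l$. As before, $L_\phi(\mathcal X,E)\le32L_\phi(\mathcal X,V^l)$. For $\kappa=2$ the resulting factor is at most $1024N^2$. ∎

## 6 Oblivious Hard Clustering

For a single divergence, hard clusterings are as good as soft ones by Lemma 1(c). For a family, a standard rounding argument shows that they need at most $d+2$ times as many clusters.

**Theorem 4** *For every soft clustering $E$ of a finite weighted set in $\mathbb R^d$ with $K$ clusters, there is a hard clustering with at most $(d+2)K$ clusters whose loss is at most that of $E$ for every generator. In particular, the loss bounds of Theorems 2 and 3 hold, under the same hypotheses, for hard clusterings with $O(d\,k^{1+\eta}\log2k)$ clusters.*

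**Proof:** Consider the polytope of nonnegative $n\times K$ matrices $E'$ with unit row sums for which every $\sum_i\nu_iE'(h|i)$ and every $\sum_i\nu_iE'(h|i)\mathbf x_i$ has the same value as for $E$. By (1), all its members have the same loss as $E$, for every generator.

The polytope is defined by $n+(d+1)K$ equations, so a vertex $E'$ has at most that many nonzero entries. Hence at most $(d+1)K$ of its rows have more than one nonzero entry. Remove the corresponding points from their clusters and make them singletons. Singletons have no loss, and removing points cannot increase the loss because $J_\phi$ is nondecreasing. ∎

The dependence on $d$ cannot be removed in the generality of Theorem 2.

**Theorem 5** *Let $r,s\ge2$ be integers and let $p\ge\max(r,s)$ be prime. Put $d=2s$ and $k=rp+1$. There are a polytope $S\subset\mathbb R^d$, a weighted set $\mathcal X$ in $S$, and a convex family $\Phi$ of generators, discontinuous on the boundary of $S$, such that:*

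*(a) $\mathrm{HER}_k(\mathcal X,\Phi)\le1$;*

*(b) every hard clustering with at most $d(k-1)/(4r)$ clusters has loss at least $r/2$ for some $\phi\in\Phi$.*

**Proof:** Let $\mathcal X$ consist of $n=sp$ distinct points on the curve $(\tau,\tau^2,\dots,\tau^d)$, with equal weights, and let $S$ be their convex hull. For a set $A$ of at most $s$ of these points, the polynomial $\prod_{\mathbf x\in A}(\tau-\tau_{\mathbf x})^2$ defines an affine function on $\mathbb R^d$. This function vanishes on $A$ and is positive on the rest of $\mathcal X$. So the convex hull of $A$ is a face of $S$, and it is a simplex by the Vandermonde determinant. In particular, every point of $\mathcal X$ is a vertex.

Label the points by pairs $(a,b)\in\{1,\dots,s\}\times\mathbb Z_p$. For $h=(j,c)\in\{1,\dots,r\}\times\mathbb Z_p$, let
$$A_h=\{(a,b):b+ja\equiv c\pmod p\}.$$
There are $k-1$ such sets, each of size $s$. Every point lies in $r$ of them, and two distinct points lie together in at most one. So the faces $S_h=\operatorname{conv}A_h$ meet one another only at vertices.

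Let $w$ assign a number $w(\mathbf x,h)\ge0$ to each incidence $\mathbf x\in A_h$, subject to $\sum_hw(\mathbf x,h)\le r$ for every $\mathbf x$. Let $\ell_h$ be the affine function on $S_h$ with the values $w(\mathbf x,h)$ at the vertices. Define
$$f_w(\mathbf y)=\begin{cases}0&\text{if }\mathbf y\in\mathcal X,\\ \ell_h(\mathbf y)&\text{if }\mathbf y\in S_h\setminus\mathcal X,\\ r&\text{otherwise.}\end{cases}$$
Then $f_w\le r$ on $S$, and $f_w\le\ell_h$ on $S_h$.

To see that $f_w$ is concave, let $\mathbf y$ be a proper convex combination of two points of $S$. If $\mathbf y\in\mathcal X$, both points equal $\mathbf y$. If $\mathbf y\in S_h\setminus\mathcal X$, both lie in $S_h$, where $f_w\le\ell_h$ with equality at $\mathbf y$. Otherwise $f_w(\mathbf y)=r$ is the maximum. The concavity inequality holds in each case. Since $f_w$ is affine in $w$, the functions $-f_w$ form a convex family $\Phi$ of generators.

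For (a), fix $w$ and any weighted set in $S$. Put its points in $S_h\setminus\mathcal X$ into cluster $h$. Put each vertex $\mathbf x$ into a cluster $h$ with $\mathbf x\in A_h$ and $w(\mathbf x,h)\le1$, which exists by averaging. Put all remaining points into one more cluster. The last cluster has no loss, because $f_w$ takes its maximum at each of its points. The loss of cluster $h$ is at most the weighted sum of $\ell_h-f_w$ over its points, and this difference is at most $1$ at each of them. So the total loss is at most $1$.

For (b), note that $d(k-1)/(4r)=n/2$. In a hard clustering with at most $n/2$ clusters, at least half the points lie in clusters of size two or more. Whenever such a cluster is contained in some $A_h$, set $w(\mathbf x,h)=r$ for its points. Set $w=0$ on all other incidences. The mean of a cluster of size two or more is not a vertex, and it lies in $S_h$ only if the cluster is contained in $A_h$. So $f_w=r$ at every such mean. Since $f_w=0$ on $\mathcal X$, the loss for $-f_w$ is at least $r/2$. ∎

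For a fixed factor in the loss, $r$ is a constant and $d$ can be as large as $2(k-1)/r$. On these instances hard clusterings need $\Omega(dk)$ clusters, while the bound of Theorem 2 for soft clusterings does not depend on $d$.

## 7 Related Work

The loss in Bregman information, its decomposition, and the optimality of the mean are taken from [BMDG03]. Lemma 1 records these facts together with elementary consequences of convexity. Kartowsky and Tal [KT17] and Bhatt, Nazer, Ordentlich and Polyanskiy [BNOP18] bound the worst-case loss of mutual information, which corresponds to one fixed divergence.

The closest earlier work on serving many divergences is that of Painsky and Wornell [PW18]. They bound a class of smooth and convex Bregman divergences by multiples of the KL-divergence, and on this basis propose KL clustering as a universal method. That approach needs one divergence that dominates the others, and its guarantee is in terms of that divergence. Theorem 2 needs no such divergence. Nguyen, Wainwright and Jordan [NWJ09] and Duchi, Khosravi and Ruan [DKR18] show that two losses rank quantizers identically for all sources essentially only when their generators agree up to scaling and affine terms. This is one reason to seek approximate guarantees. Omnipredictors [GKR+22] pursue a similar goal in supervised learning, with a hypothesis class as the benchmark.

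Proposition 2 is the usual minimax argument of robust optimization; see [CLSS17]. Sampling from the resulting lottery gives bounds that grow with the number of objectives. Likewise, Newman's removal of public coins [New91] depends on the number of inputs. We know of no earlier bound for general families of divergences that is independent of the family, the data size and the dimension.

Factoring a joint distribution through a small variable is the subject of Wyner's common information [Wyn75], channel synthesis [Cuf13] and exact common information [KLE14]. The sampling step of Lemma 3 is a soft-covering argument in that tradition. The pigeonhole argument on mutual information in Lemma 2 resembles correlation rounding [RT12]. The use of an additional step to turn an approximate statement into an entrywise one is analogous to Bogolyubov's lemma in additive combinatorics. The reweighting in Theorem 1 is boosting [FS97]. Definition 2 is modeled on hereditary discrepancy [LSV86], and the rounding in Theorem 4 is a finite form of the purification of [DWW51].

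## 8 Open Questions

We do not know whether Theorem 2 holds with $O(k)$ clusters and a constant factor in the loss. Example 6 shows that this cannot follow from a factorization theorem for cascades of fixed length. For cascades of length $L$, the best exponent of $k$ lies between $1+1/(2L)$ and $1+O(1/\sqrt L)$. It is also open whether Theorem 5 holds with continuous generators, and for which families an oblivious clustering can be computed efficiently.
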